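# A Direct Proof of the PAC-Bayesian Generalisation Error Bound for Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeger (2002) bounded the generalisation error of approximate Bayesian Gaussian process classifiers by means of the relative entropy form of the PAC-Bayesian theorem. The proofs of that theorem known to us control a binary relative entropy for each single classifier, change measure, and then reach the Gibbs classifier through joint convexity. We show that the detour through single classifiers can be left out. One term of a binomial expansion, with weights chosen from the errors of the Gibbs classifier itself, gives an inequality whose posterior average is the theorem. The only other inequalities used are Markov's and $\log z\le z-1$. We obtain the general theorem and the Gaussian process bound with their original constants.

**Keywords:** PAC-Bayesian Framework, Generalisation Error Bounds, Gaussian Processes, Gibbs Classifier, Binomial Theorem.

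## 1. Introduction

PAC-Bayesian bounds certify a randomised classifier from its training error and from the relative entropy between its posterior and a fixed prior, whatever the data distribution. The PAC-Bayesian theorem is due to McAllester (1999), and its relative entropy form to Langford and Seeger (2001). Seeger (2002) shortened the proof and deduced his main result, a bound for Gaussian process classification (GPC). Later proofs include those of Maurer (2004), Langford (2005) and Germain et al. (2009). All of them rest on the joint convexity of the binary relative entropy. In this paper we prove Theorems 1 and 2 of Seeger (2002) without that lemma, without computing an exponential moment, and without a separate change of measure lemma.

The rest of this section fixes the setting and states the general theorem. Section 2 proves it and deduces the GPC bound. Section 3 compares the argument with earlier ones and says which ideas are borrowed, and Section 4 discusses its scope. Appendix A removes a measurability assumption which is usually left implicit, and Appendix B lists our conventions.

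### 1.1 Binary Classification. Gibbs Classifiers

A sample $S=\{(\boldsymbol x_i,t_i)\mid i=1,\dots,n\}$ is drawn i.i.d. from an arbitrary distribution on $\mathcal X\times\{-1,+1\}$, and $(\boldsymbol x_*,t_*)$ is a further independent draw. A parameter $\boldsymbol w$, from any measurable space, defines the classifier $\operatorname{sgn}y(\cdot\mid\boldsymbol w)$, where $y$ is jointly measurable. Its number of training mistakes and its generalisation error are

$$m(\boldsymbol w)=\#\{i:\operatorname{sgn}y(\boldsymbol x_i\mid\boldsymbol w)\ne t_i\},\qquad p(\boldsymbol w)=\Pr\{\operatorname{sgn}y(\boldsymbol x_*\mid\boldsymbol w)\ne t_*\}.$$

The *Gibbs classifier* of a distribution $Q$ draws $\boldsymbol w\sim Q$ afresh for each prediction. Its empirical and generalisation errors are

$$\mathrm{emp}(S,Q)=\mathrm E_Q[m]/n,\qquad \mathrm{gen}(Q)=\mathrm E_Q[p].$$

### 1.2 The PAC-Bayesian Theorem

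Let $\mathrm D[Q\,\|\,P]=\mathrm E_Q[\log f]$ if $Q$ has a density $f$ with respect to $P$, and $\mathrm D[Q\,\|\,P]=\infty$ otherwise. For $q,g\in[0,1]$ and $\varepsilon\in[0,\infty]$, put

$$\mathrm D_{\rm Ber}[q\,\|\,g]=q\log\frac qg+(1-q)\log\frac{1-q}{1-g},$$

$$\mathrm D_{\rm Ber}^{-1}(q,\varepsilon)=\sup\{s\in[0,1-q]:\mathrm D_{\rm Ber}[q\,\|\,q+s]\le\varepsilon\}.$$

For $q<1$ and finite $\varepsilon$, this supremum is the root $s\ge0$ of $\mathrm D_{\rm Ber}[q\,\|\,q+s]=\varepsilon$, which is Seeger's definition.

**Theorem 1 (PAC-Bayesian theorem; Seeger, 2002, Theorem 1)** *Fix a data distribution, a prior $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, all distributions $Q$ simultaneously satisfy*

$$\mathrm D_{\rm Ber}[\mathrm{emp}(S,Q)\,\|\,\mathrm{gen}(Q)]\le\varepsilon,\qquad \varepsilon=\frac1n\Big(\mathrm D[Q\,\|\,P]+\log\frac{n+1}\delta\Big),\tag{1}$$

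*and hence $\mathrm{gen}(Q)\le\mathrm{emp}(S,Q)+\mathrm D_{\rm Ber}^{-1}(\mathrm{emp}(S,Q),\varepsilon)$.*

The last assertion follows from (1) by the definition of $\mathrm D_{\rm Ber}^{-1}$.

## 2. From the Binomial Theorem to Gaussian Process Classification

Section 2.1 proves Theorem 1. Section 2.2 writes a GPC method as a Gibbs classifier in the sense above, and Section 2.3 states the resulting bound.

### 2.1 Proof of the PAC-Bayesian Theorem

Suppressing the argument $\boldsymbol w$, let

$$b=\binom nm p^m(1-p)^{n-m},\qquad T=\frac{n+1}\delta .$$

**Step 1: counting** (Langford, 2005). For fixed $\boldsymbol w$, the count $m$ is binomial, and $b$ is the probability of the value it takes. Each value of positive probability thus contributes exactly $1$ to $\mathrm E_S[1/b]$, so $\mathrm E_S[1/b]\le n+1$. Average over $P$, exchange the two expectations and apply Markov's inequality. With probability at least $1-\delta$,

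$$\mathrm E_P[1/b]\le T.\tag{2}$$

**Step 2: one binomial term.** Fix a sample satisfying (2) and any $Q$. We may assume that $\mathrm D[Q\,\|\,P]$ is finite. Write $f=dQ/dP$, $q=\mathrm E_Q[m]/n$ and $g=\mathrm E_Q[p]$, and define two numbers and two functions of $\boldsymbol w$:

$$a=\frac qg,\qquad c=\frac{1-q}{1-g},\qquad u=\frac1{Tbf},\qquad v=ap+c(1-p).$$

Then $\mathrm E_Q[u]\le1$ by (2), and $\mathrm E_Q[v]=q+(1-q)=1$. Now $b\,a^mc^{n-m}$ is one of the nonnegative terms in the binomial expansion of $v^n$. Together with $\log z\le z-1$, this gives

$$\boxed{\ \log\frac{a^mc^{\,n-m}}{Tf}\ \le\ \log(u\,v^n)\ \le\ (u-1)+n(v-1).\ }\tag{3}$$

Average over $Q$. The right side has mean at most $0$, and the left side has mean

$$nq\log a+n(1-q)\log c-\mathrm E_Q[\log f]-\log T=n\,\mathrm D_{\rm Ber}[q\,\|\,g]-\mathrm D[Q\,\|\,P]-\log T.$$

This proves (1).

*Boundary values.* The following statements hold $Q$-almost surely. We have $f>0$, and $b>0$ by (2). If $g\in\{0,1\}$, then $p=g$, and $b>0$ forces $m=ng$. In that case $q=g$, and we take $a=c=1$. If $a=0$ then $m=0$, and if $c=0$ then $m=n$, so a zero weight occurs only as $0^0=1$. Thus all logarithms in (3) are finite, and both ends of (3) are integrable. ∎

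### 2.2 The Posterior Process as a Reweighted Prior

Now let $\boldsymbol w=y(\cdot)$, and let $P$ be a zero-mean Gaussian process with covariance kernel $K$. As in Section 1.1, we take the process to be jointly measurable (but see Appendix A). Write

$$\boldsymbol y_S=(y(\boldsymbol x_i))_i,\qquad \boldsymbol K_S=(K(\boldsymbol x_i,\boldsymbol x_j))_{i,j},\qquad \boldsymbol k(\boldsymbol x)=(K(\boldsymbol x_i,\boldsymbol x))_i .$$

Like Seeger (2002), we assume that $\boldsymbol K_S$ is positive definite. An approximate GPC method chooses from $S$, in any way, a vector $\hat{\boldsymbol\alpha}_S$ and a positive definite matrix $\boldsymbol\Sigma_S$. At the input $\boldsymbol x$ it predicts the sign of a draw from $N(\mu(\boldsymbol x),\sigma^2(\boldsymbol x))$, where

$$\begin{aligned}\mu(\boldsymbol x)&=\boldsymbol k(\boldsymbol x)^T\hat{\boldsymbol\alpha}_S,\\ \sigma^2(\boldsymbol x)&=K(\boldsymbol x,\boldsymbol x)-\boldsymbol k(\boldsymbol x)^T\big(\boldsymbol K_S^{-1}-\boldsymbol K_S^{-1}\boldsymbol\Sigma_S\boldsymbol K_S^{-1}\big)\boldsymbol k(\boldsymbol x).\end{aligned}\tag{4}$$

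We define $Q$ by

$$dQ=f\,dP,\qquad f=\frac{N(\boldsymbol y_S\mid\boldsymbol K_S\hat{\boldsymbol\alpha}_S,\boldsymbol\Sigma_S)}{N(\boldsymbol y_S\mid\boldsymbol 0,\boldsymbol K_S)}.\tag{5}$$

This is a probability measure under which $\boldsymbol y_S\sim N(\boldsymbol K_S\hat{\boldsymbol\alpha}_S,\boldsymbol\Sigma_S)$. For fixed $\boldsymbol x$, write

$$y(\boldsymbol x)=\boldsymbol k(\boldsymbol x)^T\boldsymbol K_S^{-1}\boldsymbol y_S+r.\tag{6}$$

Under $P$, the residual $r$ is jointly Gaussian with $\boldsymbol y_S$ and uncorrelated with it, hence independent of it. It has mean $0$ and variance $K(\boldsymbol x,\boldsymbol x)-\boldsymbol k(\boldsymbol x)^T\boldsymbol K_S^{-1}\boldsymbol k(\boldsymbol x)$. Since $f$ depends on $\boldsymbol y_S$ alone, $r$ keeps its law and its independence under $Q$. By (6), $y(\boldsymbol x)\sim N(\mu(\boldsymbol x),\sigma^2(\boldsymbol x))$ under $Q$. The method is therefore the Gibbs classifier of $Q$.

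Finally,

$$2\log f=\log|\boldsymbol\Sigma_S^{-1}\boldsymbol K_S|+\boldsymbol y_S^T\boldsymbol K_S^{-1}\boldsymbol y_S-(\boldsymbol y_S-\boldsymbol K_S\hat{\boldsymbol\alpha}_S)^T\boldsymbol\Sigma_S^{-1}(\boldsymbol y_S-\boldsymbol K_S\hat{\boldsymbol\alpha}_S).$$

Taking the $Q$-means of the two quadratic forms shows that $\mathrm D[Q\,\|\,P]$ equals

$$D_S=\tfrac12\log|\boldsymbol\Sigma_S^{-1}\boldsymbol K_S|+\tfrac12\operatorname{tr}(\boldsymbol K_S^{-1}\boldsymbol\Sigma_S)+\tfrac12\hat{\boldsymbol\alpha}_S^T\boldsymbol K_S\hat{\boldsymbol\alpha}_S-\tfrac n2.\tag{7}$$

### 2.3 Main Result

**Theorem 2 (PAC-Bayesian theorem for GPC; Seeger, 2002, Theorem 2)** *Fix a data distribution, a kernel $K$ and $\delta\in(0,1)$. For a method with predictive distribution (4), let*

$$e(\boldsymbol x,t)=\Pr_{y\sim N(\mu(\boldsymbol x),\sigma^2(\boldsymbol x))}\{\operatorname{sgn}y\ne t\},$$

$$\mathrm{emp}=\frac1n\sum_{i=1}^ne(\boldsymbol x_i,t_i),\qquad\mathrm{gen}=\mathrm E_{(\boldsymbol x_*,t_*)}[e(\boldsymbol x_*,t_*)].$$

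*Then, with $D_S$ given by (7),*

$$\Pr_S\left\{\mathrm{gen}>\mathrm{emp}+\mathrm D_{\rm Ber}^{-1}\Big(\mathrm{emp},\ \frac1n\Big(D_S+\log\frac{n+1}\delta\Big)\Big)\right\}\le\delta.$$

**Proof** Take $Q$ from (5). By Section 2.2 and an exchange of expectations, $\mathrm{emp}(S,Q)=\mathrm{emp}$, $\mathrm{gen}(Q)=\mathrm{gen}$ and $\mathrm D[Q\,\|\,P]=D_S$. Apply Theorem 1. ∎

## 3. Comparison with Earlier Proofs

### 3.1 What Has Been Removed

The shortest earlier proof we know is Seeger's, as streamlined by Maurer (2004) and Germain et al. (2009), with their refinements of the constant left out. It works with the divergence $\Delta(\boldsymbol w)=\mathrm D_{\rm Ber}[m/n\,\|\,p]$ of a single classifier. Besides Markov's inequality, it has three parts:

1. The moment bound $\mathrm E_S[e^{n\Delta}]\le n+1$, found by writing out the expectation, cancelling $p$ and bounding each term.
2. The change of measure inequality $\mathrm E_Q[n\Delta]\le\mathrm D[Q\,\|\,P]+\log\mathrm E_P[e^{n\Delta}]$.
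3. The joint convexity of $\mathrm D_{\rm Ber}$, which with Jensen's inequality gives $\mathrm D_{\rm Ber}[q\,\|\,g]\le\mathrm E_Q[\Delta]$. This lemma is normally quoted, and needs its own proof by a Hessian computation or the log-sum inequality.

The proof closest to ours is that of Langford (2005). He replaces the first part by Step 1 above and the Chernoff bound $b\le e^{-n\Delta}$, and he too needs a change of measure and joint convexity. The betting proof of Jang et al. (2023) gives a stronger, time-uniform result, but also uses a regret bound and Ville's inequality.

The source of the saving can be identified exactly. The estimate $b\le e^{-n\Delta}$, which is also the termwise bound in the first part, is the inequality

$$b\,a^mc^{n-m}\le\big(ap+c(1-p)\big)^n\tag{8}$$

at the weights $a=m/(np)$ and $c=(n-m)/(n(1-p))$. These weights are optimal for each $\boldsymbol w$ separately. They vary with $\boldsymbol w$, so the resulting expression is nonlinear in $(m,p)$, and joint convexity is needed to average it.

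We use (8) with one pair of weights for all $\boldsymbol w$. Then $\log(a^mc^{n-m})$ is affine in $m$, and its average is *equal* to $n\,\mathrm D_{\rm Ber}[q\,\|\,g]$. The weights may depend on $S$ and $Q$ because the event (2) does not involve them. The quantity $\Delta$ never arises, and no property of $\mathrm D_{\rm Ber}$ is used beyond its definition. All that remains of convexity is $\log z\le z-1$, which already underlies the change of measure in the earlier proofs.

### 3.2 What Has Been Borrowed

Step 1 is Langford's. For a single coin, the statistic $1/((n+1)b)$ appears earlier in Robbins (1970).

The weights $a,c$ are the usual exponential tilt of the Chernoff method. Catoni (2007) proves PAC-Bayesian bounds for a tilt fixed in advance, and Germain et al. (2009, Proposition 2.1) observe that optimising the tilt produces $\mathrm D_{\rm Ber}$. Rodríguez-Gálvez et al. (2024) obtain tilted and linearised bounds valid for all tilts at once, but deduce them from the PAC-Bayesian theorem.

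The density (5) and formula (7) are in Seeger (2002). He constructs the posterior process from its marginals and then identifies its density. Taking the density as the definition merely spares us the consistency check and the identification.

Our contribution is Step 2, the direct passage from (2) to (1) through (3), which we have not seen elsewhere.

## 4. Discussion

The PAC-Bayesian theorem for zero-one loss follows from a count of $n+1$ outcomes and the average of one pointwise inequality. The earlier proofs were already short, and the gain is that this one is complete without their supporting lemmas. In exchange, we do not obtain their intermediate bound on $\mathrm E_Q[\Delta]$, which neither theorem asserts.

The later improvement of the constant is still available. Let

$$\beta_j=\max_{\theta\in[0,1]}\binom nj\theta^j(1-\theta)^{n-j}=\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}.$$

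Taking $\theta=ap/v$ sharpens (8) to $b\,a^mc^{n-m}\le\beta_mv^n$. Section 2.1, with $b/\beta_m$ in place of $b$, then proves (1) with $\sum_{j=0}^n\beta_j$ in place of $n+1$. Maurer (2004) shows that this sum is at most $2\sqrt n$ for $n\ge8$.

Step 1 relies on the training error having finitely many values. It does not apply as it stands to general losses in $[0,1]$, which lie outside the two theorems considered here. An equally direct treatment of that case would be of interest.

## Appendix A. Kernels without a Measurable Process

Applying Theorem 1 to $\boldsymbol w=y(\cdot)$, as both Seeger (2002) and Section 2.2 do, presupposes a jointly measurable version of the prior process. A measurable kernel need not admit one, white noise on $[0,1]$ being the standard example. The statement of Theorem 2 makes sense for every measurable kernel, and we show here that it remains true. Nothing in the main text depends on this appendix.

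We use the theorem of de Finetti (1937): *if the law of an infinite $\{0,1\}$-valued sequence $(\xi_i)$ is invariant under finite permutations, then $p=\lim_N N^{-1}\sum_{i\le N}\xi_i$ exists almost surely, and given $p$ the $\xi_i$ are independent Bernoulli$(p)$ variables.*

Extend $S$ to an infinite i.i.d. sequence $(\boldsymbol x_i,t_i)_{i\ge1}$. Given this sequence, draw a zero-mean Gaussian sequence $(y_i)$ with covariances $K(\boldsymbol x_i,\boldsymbol x_j)$. Let $P_S$ be the conditional law of all these variables given $S$. The indicators $\xi_i$ of the events $\{\operatorname{sgn}y_i\ne t_i\}$ satisfy the hypothesis of de Finetti's theorem. Let $p$ be their limiting frequency, put $m=\xi_1+\dots+\xi_n$, and define $b$ as before.

Given $p$, the count $m$ is binomial, so Step 1 gives $\mathrm E_S\mathrm E_{P_S}[1/b]\le n+1$. Hence, with probability at least $1-\delta$ over $S$, the limit $p$ exists $P_S$-almost surely and (2) holds for $P_S$. Step 2 uses only (2) and the ranges of $m$ and $p$. It therefore applies to $P_S$ and $dQ=f\,dP_S$, where $f$ is given by (5) with $\boldsymbol y_S=(y_1,\dots,y_n)^T$.

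It remains to identify the three quantities in (1). Given all data points, $\boldsymbol y_S\sim N(\boldsymbol 0,\boldsymbol K_S)$ under $P_S$, so $f$ has conditional mean $1$. The points outside $S$ thus keep their law under $Q$. The argument at (6), applied conditionally on all data points, gives $y_j\sim N(\mu(\boldsymbol x_j),\sigma^2(\boldsymbol x_j))$ under $Q$ for every $j$. Consequently $\mathrm E_Q[m]/n=\mathrm{emp}$, and $\mathrm E_Q[\xi_j]=\mathrm{gen}$ for $j>n$. Bounded convergence yields $\mathrm E_Q[p]=\mathrm{gen}$. The computation of (7) is unchanged, so $\mathrm D[Q\,\|\,P_S]=D_S$, and Theorem 2 follows. ∎

## Appendix B. Notation and Conventions

Logarithms are natural. We set $0^0=1$, $1/0=\infty$, $0\log0=0$, $0\log(0/z)=0$ for $z\ge0$, and $z\log(z/0)=\infty$ for $z>0$. We take $\operatorname{sgn}0=0$, so a latent output of zero counts as a mistake. $\mathrm E_S$ averages over the sample, while $\mathrm E_P$ and $\mathrm E_Q$ average over $\boldsymbol w$ with the sample fixed. Expectations are exchanged only for nonnegative integrands. $N(\cdot\mid\boldsymbol\mu,\boldsymbol\Sigma)$ is the density of the Gaussian distribution $N(\boldsymbol\mu,\boldsymbol\Sigma)$, and $|\boldsymbol A|$ is the determinant of $\boldsymbol A$.
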